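# Estimates of covering numbers of convex hulls of perceptrons by reduction to one variable

Claude

*Autonomous unpublished manuscript*

**Abstract**

The dependence of covering numbers of symmetric convex hulls of perceptrons on the number $d$ of variables is investigated. For every bounded measurable activation function, the logarithms of the $\mathscr L_2$-covering numbers are shown to be of order $\varepsilon^{-2d\gamma/(d\gamma+2)}$ in $d$ variables if and only if they are of order $\varepsilon^{-2\gamma/(\gamma+2)}$ in one variable. No smoothness, monotonicity, or bounded variation is assumed, and no logarithmic factor is lost. The same holds for all families of ridge functions that are stable under affine substitutions. The proof combines regular ellipsoids with averaging over shifts and dilations. As an application, the exponents of covering numbers and of rates of approximation by convex combinations are determined for all bounded activation functions generating sets with power-type covering numbers.

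*Keywords:* Symmetric convex hulls; Covering numbers; Ridge functions; Variational norms; Perceptron networks

## 1. Introduction

Covering numbers of sets of input–output functions govern minimax rates of estimation [16] and limit rates of approximation [8,14]. For one-hidden-layer networks with an $\ell_1$-bound on the output weights [2], these sets are symmetric convex hulls of sets of computational units.

General upper bounds for convex hulls were derived, e.g., in [4,5]. Kůrková and Sanguineti [6] obtained lower bounds from slowly decaying orthogonal subsets. If a symmetric convex set contains, for each $r$, about $r^\gamma$ orthogonal elements with norms at least $1/r$, then the logarithms of its covering numbers are at least of order $\varepsilon^{-2\gamma/(\gamma+2)}$.

Their parameter $\gamma$ reveals a pattern. The $d$-variable sinusoids of [6, Example 3.10] correspond to $\gamma=d$. The order stated for half-spaces in [6, Theorem 5.2] corresponds to $\gamma=2d$. (The sets used there have only $\gamma=d$; the matching lower bound in all dimensions was proved by Siegel and Xu [14].) The tight estimates of [14] correspond to $\gamma=2d$ for sigmoidals of bounded variation and to $\gamma=2d/(2k+1)$ for the $k$th power of the rectifier. In each case $\gamma$ is proportional to $d$. We ask whether this is so for *every* activation function.

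We show that it is. The upper bounds in [14] use a smooth parameterization of the units, and the lower bounds use a supply of smooth ridge functions in the convex hull. For a general activation function there is no such description of the hull. Instead, we compare the $d$-variable hull directly with the one-variable hull, using only stability under shifts and dilations. To our knowledge, no such comparison has been available. The closest reductions to one variable are those of Petrushev [12], for approximation of Sobolev classes, and of Mayer, Ullrich, and Vybíral [9], for nonconvex sets of single ridge functions with Lipschitz profiles.

We apply the result to neurocomputing and nonlinear approximation. When a set of perceptrons has power-type covering numbers, one smoothness index of the activation function gives both the covering exponent of the convex hull and the best exponent of approximation, in all dimensions. For Makovoz's [8] class of Lipschitz sigmoidals approaching the Heaviside function at the rate $|t|^{-\eta}$, the exponents of half-spaces are guaranteed exactly when $\eta\ge1$.

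Section 2 fixes notation and recalls the tools. The estimates are stated in Section 3 and proved in Section 4. Sections 5 and 6 contain the applications, and Section 7 discusses limitations.

## 2. Preliminaries

All spaces are real and logarithms are binary. By $c,C$ we denote positive constants that may change from line to line. We write $f\lesssim g$ for $f\le Cg$, and $f\asymp g$ when also $g\lesssim f$. Relations in $\varepsilon$ are meant for small $\varepsilon$.

Let $T$ be a bounded subset of a Hilbert space. We denote by $B_\delta$ the closed ball of radius $\delta$ about the origin and by $P_W$ the orthogonal projection onto $W$. The set of convex combinations of at most $n$ elements of $T$ is $\operatorname{conv}_nT$. The *covering number* $\mathcal N(T,\varepsilon)$ is the least size of an $\varepsilon$-net in $T$. Covering numbers are of *power type* when they are bounded by a power of $1/\varepsilon$.

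For real $m>0$, the *entropy number* $e_m(T)$ is the infimum of the radii for which at most $2^m$ balls, with arbitrary centers, cover $T$. We put
$$[T]_\beta=\sup_{m>0}m^\beta e_m(T).$$
If $T$ is symmetric and convex, then
$$\sup_{x\in T}\|x\|\le\min\{2e_1(T),[T]_\beta\}.\tag{1}$$
For finitely or countably many symmetric sets,
$$e_{\sum m_j}\Big(\sum T_j\Big)\le\sum e_{m_j}(T_j).\tag{2}$$
If $T$ lies in a subspace of dimension at most $k$, comparison of volumes gives
$$e_{m+n}(T)\le3\cdot2^{-n/k}e_m(T).\tag{3}$$

The *Gaussian width* $\ell(T)$ is the supremum of $\mathbb E\max_{x\in T'}\langle x,Z\rangle$ over finite $T'\subseteq T$, where $Z$ is a standard Gaussian vector in the span of $T'$. We use three classical facts (see [7]). The first is that $\ell(VT)\le\|V\|\ell(T)$ for bounded linear operators $V$. The second is Sudakov's inequality
$$e_m(T)\le C\ell(T)/\sqrt m.\tag{4}$$
The third is a case of Dudley's entropy bound. If $\beta>1/2$, $\theta=1/(2\beta)$, and $[T_i]_\beta\le\nu$ for $i=1,\dots,M$, then
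$$\ell\Big(\operatorname{conv}\bigcup_i(T_i\cap B_\delta)\Big)\le C_\beta\big(\nu^\theta\delta^{1-\theta}+\delta\sqrt{\log M}\big).\tag{5}$$

We also need Pisier's theorem on regular ellipsoids [13, Corollary 2.2]; see [11] for a recent sharpening.

**Theorem 2.1 (Pisier).** *For every $\beta>1/2$ there is $C_\beta$ with the following property. For each symmetric convex body $T\subset\mathbb R^n$ there is a centered ellipsoid $\mathcal E$ such that, for $k=1,\dots,n$, each of the sets $T,\mathcal E$ is covered by $2^{k-1}$ translates of $C_\beta(n/k)^\beta$ times the other.*

Let $I=[-1,1]$ and let $\Pi_r$ be the space of polynomials of degree less than $r$. In $\mathscr L_2(I)$ define the orthogonal projections
$$Q_r=P_{\Pi_r^\perp},\qquad\Delta_0=P_{\Pi_1},\qquad\Delta_j=Q_{2^{j-1}}-Q_{2^j}\quad(j\ge1).$$
Expansion in Legendre polynomials gives Jackson's inequality
$$\|Q_rf\|\le\|f'\|/r.\tag{6}$$
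By Bernstein's inequality on great circles, a polynomial $q$ of degree less than $r$ on the sphere $S^{d-1}$ has Lipschitz constant at most $r\max|q|$ in the geodesic distance.

For a function $f$ on $\mathbb R$ and $u\in S^{d-1}$, we write
$$U_{a,b}f(t)=f(at+b),\qquad R_uf(x)=f(u\cdot x).$$
Unless stated otherwise, norms and covering numbers of functions on $\mathbb R$ refer to their restrictions to $I$.

## 3. Reduction to one variable

**Definition 3.1.** Let $\Psi$ be a nonempty set of locally square-integrable functions on $\mathbb R$, bounded in $\mathscr L_2(I)$, and let $K=\operatorname{conv}(\Psi\cup-\Psi)$. The set $\Psi$ is called *stable* if, for some $\kappa\ge1$,
$$U_{a,b}\Psi\subseteq\kappa K\quad\text{whenever }1/2\le|a|\le2\text{ and }|b|\le1.$$

**Example 3.2.** For every bounded measurable $\psi$, the set $\{U_{a,b}\psi\mid a,b\in\mathbb R\}$ is stable with $\kappa=1$.

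**Example 3.3.** The rectified powers $\{(1+|b|)^{-k}(\pm t+b)_+^k\mid b\in\mathbb R\}$ form a stable set. So do the sinusoids $\{(1+|a|)^{-1}\sin(at+b)\mid a,b\in\mathbb R\}$ and the unit balls of Hölder spaces on $\mathbb R$.

Fix a stable set $\Psi$ and a bounded measurable set $\Omega\subset\mathbb R^d$ with nonempty interior. For $d=1$ we take $\Omega=I$. In $\mathscr L_2(\Omega)$, let
$$G_d=\{R_u\phi\mid\phi\in\Psi,\ u\in S^{d-1}\},\qquad F_d=\operatorname{cl}\operatorname{conv}(G_d\cup-G_d).$$
Thus $F_d$ is the unit ball in $G_d$-variation. We measure its size by
$$\rho_d(t)=t^{d/2}e_{t^d}(F_d),\qquad t\ge1.$$
Roughly, $\rho_d(t)$ is the norm that $t^d$ orthogonal elements would need in order to account for the entropy of $F_d$ through [6, Lemma 4.2].

**Definition 3.4.** A function $w:[1,\infty)\to(0,\infty)$ is called *admissible* if there are $0<\tau\le\tau'$ and $c_0\ge1$ such that
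$$c_0^{-1}(s/t)^{\tau'}\le w(t)/w(s)\le c_0(s/t)^\tau\qquad(1\le s\le t).$$

Our main theorem says that the decay of $\rho_d$ does not depend on $d$.

**Theorem 3.5.** *Let $\Psi$ be stable, $w$ admissible, and $d\ge2$. Then*
$$C^{-1}\sup_{t\ge1}\frac{\rho_1(t)}{w(t)}\le\sup_{t\ge1}\frac{\rho_d(t)}{w(t)}\le C\sup_{t\ge1}\frac{\rho_1(t)}{w(t)},\tag{7}$$
*where $C$ depends only on $d,\Omega,\kappa,\tau,\tau'$, and $c_0$. Moreover, $\rho_d\asymp w$ if and only if $\rho_1\asymp w$.*

The choice $w(t)=t^{-1/\gamma}\log^q(2t)$ answers the question posed in the Introduction.

**Corollary 3.6.** *Let $\Psi$ be stable, $\gamma>0$, and $q\in\mathbb R$. If*
$$\log\mathcal N(F_d,\varepsilon)\asymp\left(\frac{\log^q(1/\varepsilon)}{\varepsilon}\right)^{2d\gamma/(d\gamma+2)}$$
*holds for one positive integer $d$, then it holds for all of them. The same is true with $\lesssim$ in place of $\asymp$.*

**Example 3.7.** For rectified powers of integer order $k\ge0$, the classical one-variable estimate is $e_m(F_1)\asymp m^{-k-1}$ (see [3]). So $\gamma=2/(2k+1)$, and Corollary 3.6 recovers the estimate $e_m(F_d)\asymp m^{-1/2-(2k+1)/(2d)}$ of [14].

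For larger sets, the number of variables has no effect on the exponent.

**Theorem 3.8.** *Let $\Psi$ be stable. Then $\mathcal N(F_1,C\varepsilon)\le\mathcal N(F_d,\varepsilon)$. If $\log\mathcal N(F_1,\varepsilon)\lesssim\varepsilon^{-p}$ with $p\ge2$, then*
$$\log\mathcal N(F_d,\varepsilon)\lesssim\begin{cases}\varepsilon^{-p},&p>2,\\ \varepsilon^{-2}\log^2(1/\varepsilon),&p=2.\end{cases}$$

Define the *covering exponent* $p_d\in[0,\infty]$ as the infimum of all $p>0$ with $\log\mathcal N(F_d,\varepsilon)\lesssim\varepsilon^{-p}$. Corollary 3.6 with $q=0$ and Theorem 3.8 give a formula that needs no assumption on the behavior of the covering numbers.

**Corollary 3.9.** *For every stable set and every $d$,*
$$p_d=\frac{2dp_1}{2+(d-1)p_1}\quad\text{if }p_1\le2,\qquad p_d=p_1\quad\text{if }p_1\ge2.$$

## 4. Proofs of the estimates

Composing the substitutions in Definition 3.1 gives
$$U_{a,b}K\subseteq CK\tag{8}$$
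uniformly for $(a,b)$ in any compact subset of $\{a\ne0\}$. Hence a fixed shift or dilation of $\mathbb R^d$ maps $\operatorname{conv}(G_d\cup-G_d)$ into a multiple of itself. Since $\Omega$ lies between two balls, a change of $\Omega$ alters each $e_m(F_d)$ by at most a factor independent of $m$. Taking $\Omega=I^d$ and functions of the first coordinate, we get
$$e_m(K)\le e_m(F_1)\le\kappa e_m(K),\qquad e_m(F_1)\le Ce_m(F_d).\tag{9}$$
From now on $\Omega$ is the unit ball, so the operators $R_u:\mathscr L_2(I)\to\mathscr L_2(\Omega)$ are uniformly bounded.

The main step is Proposition 4.3. It shows that, once polynomials of degree less than $r$ are removed, $K$ has small entropy numbers $e_m$ even for $m$ much smaller than $r$. Fix an admissible $w$ and $\beta\in(1/2,1/2+\tau)$, and put
$$\lambda(t)=t^{-1/2}w(t),\qquad v(t)=t^\beta\lambda(t),\qquad\theta=1/(2\beta).$$
Note that $v$ is admissible. We first find *some* subspace whose removal has the desired effect. The repeated halving of dimensions is in the spirit of Milman and Pisier [10].

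**Lemma 4.1.** *Suppose that $e_t(K)\le\lambda(t)$ for $t\ge1$. Then for every positive integer $r$ there is a subspace $W\subset\mathscr L_2(I)$ of dimension $r$ with $[P_{W^\perp}K]_\beta\le Cv(r)$.*

**Proof.** We claim that each subspace $Y$ of even dimension $n$ contains a subspace $H$ of dimension $n/2$ with $[P_HK]_\beta\le Cv(n)$.

Apply Theorem 2.1 to $T=\operatorname{cl}P_YK+(Y\cap B_{\lambda(n)})$. As $e_n(T)\le2\lambda(n)$, the ellipsoid satisfies $e_{2n}(\mathcal E)\le C\lambda(n)$. Project $\mathcal E$ onto the span of its $n/2$ longest axes and compare volumes. This shows that the remaining semiaxes have lengths at most $16e_{2n}(\mathcal E)$. Let $H$ be their span. The coverings of $T$ by multiples of $\mathcal E$ give
$$e_m(P_HK)\le C(n/m)^\beta\lambda(n)$$
for $0<m\le n$, and (3) extends this to $m>n$. The claim follows.

Since $K$ is precompact, it lies within distance $\lambda(r)$ of a subspace $Y_N$ of dimension $2^Nr$, for some $N$. Use the claim to split successively $Y_j=Y_{j-1}\oplus H_j$, orthogonally, for $j=N,\dots,1$. Put $W=Y_0$. By (2),
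$$e_m(P_{W^\perp}K)\le\lambda(r)+C\sum_{j=1}^N(2j^2/m)^\beta v(2^jr)\le\lambda(r)+Cv(r)m^{-\beta}.$$
This suffices for $m\le r$. For $m>r$ we have $m^\beta e_m(K)\le v(m)\le Cv(r)$. $\square$

The next lemma will let us replace this unknown subspace by polynomials. Its Fourier computation is the one behind Calderón's reproducing formula. Let $\Gamma=[1,2]\times[-3,3]$, and let $|f|_r$ be the distance from $f$ to $\Pi_r$ in $\mathscr L_2([-5,5])$.

**Lemma 4.2.** *For every $k$-dimensional subspace $W\subset\mathscr L_2(I)$ there are linear operators $A,S:\mathscr L_2([-5,5])\to\mathscr L_2(I)$ with $Af+Sf=f|_I$ such that, for all functions $f$, bounded sets $T$, and positive integers $r$:*

(i) $\|Af\|\le3\sup_{g\in\Gamma}\|P_{W^\perp}U_gf\|$ *and* $\ell(AT)\le3\sup_{g\in\Gamma}\ell(P_{W^\perp}U_gT)$;

(ii) $\|Q_rSf\|\le(\pi k/r)|f|_r$.

**Proof.** For $g=(a,b)\in\Gamma$ and $h\in\mathscr L_2(I)$, extended by zero, let $V_gh(x)=h((x-b)/a)$ for $x\in I$. Then $\|V_g\|\le\sqrt2$. The function $V_gU_gf$ equals $f$ where $|x-b|\le a$ and vanishes elsewhere. So, with $d\mu=da\,db/(2a)$,
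$$f|_I=\int_\Gamma V_gU_gf\,d\mu.$$
Define
$$Af=\int_\Gamma V_gP_{W^\perp}U_gf\,d\mu,\qquad Sf=\int_\Gamma V_gP_WU_gf\,d\mu.$$
As $\sqrt2\mu(\Gamma)<3$, the first inequality in (i) follows. For the second, take $T$ finite, move the maximum over $T$ inside the integral, and use $\ell(VT')\le\|V\|\ell(T')$.

Let $h_1,\dots,h_k$ be an orthonormal basis of $W$. The substitution $b=x-as$ gives
$$Sf(x)=\frac12\sum_{i=1}^k\int_1^2\!\int_I\!\int_Ih_i(s)h_i(t)f\big(x+a(t-s)\big)\,ds\,dt\,da.$$
In particular, $S\Pi_r\subseteq\Pi_r$. On $\mathscr L_2(\mathbb R)$ this formula defines a convolution. With $\hat h(\xi)=\int h(t)e^{-\mathrm it\xi}dt$, Plancherel's identity bounds its nonnegative multiplier:
$$\frac12\sum_{i=1}^k\int_1^2|\hat h_i(a\xi)|^2da\le\frac{\pi k}{|\xi|}.$$
Extending $f$ by zero, we obtain $\|(Sf)'\|\le\pi k\|f\|_{\mathscr L_2([-5,5])}$. Applying this and (6) to $f-q$, where $q\in\Pi_r$ is a best approximation on $[-5,5]$, proves (ii). $\square$

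**Proposition 4.3.** *Suppose that $e_t(K)\le\lambda(t)$ for $t\ge1$. Then for every positive integer $r$,*
$$[Q_rK]_\beta\le Cr^{\beta-1/2}w(r).$$

**Proof.** Put $\nu(r)=[Q_rK]_\beta$. This sequence is nonincreasing, and (1) and the hypothesis give $\nu(r)\le[K]_\beta\le Cv(1)$.

Fix $r$, a number $m>0$, and an integer $L\ge2$. The constants up to (10) do not depend on $L$. Let $W$ be the sum of $\Pi_r$ and the subspace from Lemma 4.1, so that $\dim W\le2r$. Take $A,S$ from Lemma 4.2.

We have $|f|_r=\sqrt5\|Q_rU_{5,0}f\|$, and similarly for $|f|_{Lr}$. By (8), intersecting two coverings splits $K$ into at most $2^{2m}$ parts such that differences within each part lie in
$$T=\{f\in2K\mid|f|_r\le C\nu(r)m^{-\beta},\ |f|_{Lr}\le C\nu(Lr)m^{-\beta}\}.$$
For $f\in T$, Lemma 4.2(ii) gives
$$\|Q_{Lr}Sf\|\le CL^{-1}\nu(Lr)m^{-\beta}.$$
For $g\in\Gamma$, we have $P_{W^\perp}U_gT\subseteq CP_{W^\perp}K$ by (8). Also $\|P_{W^\perp}U_gf\|\le|f|_r$, because $\Pi_r\subseteq W$. So Lemmas 4.1 and 4.2(i), together with (4) and (5), yield
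$$e_m(AT)\le Cm^{-1/2}v(r)^\theta\big(\nu(r)m^{-\beta}\big)^{1-\theta}=Cv(r)^\theta\nu(r)^{1-\theta}m^{-\beta}.$$
The sum of the last two displayed bounds is an upper bound on $e_{3m}(Q_{Lr}K)$. As $m$ is arbitrary,
$$\nu(Lr)\le C_1L^{-1}\nu(Lr)+C_1v(r)^\theta\nu(r)^{1-\theta}.\tag{10}$$

Fix $L\ge2C_1$ and absorb the first term on the right. The ratios $x_j=\nu(L^j)/v(L^j)$ then satisfy $x_0\le C$ and $x_{j+1}\le Cx_j^{1-\theta}$, so they are bounded. Monotonicity of $\nu$ and admissibility of $v$ extend the bound to all $r$. $\square$

To combine different directions, we need an estimate for convex hulls of unions.

**Lemma 4.4.** *Let $T_1,\dots,T_M$ be symmetric convex sets with $[T_i]_\beta\le\nu$, and let $T=\operatorname{conv}\bigcup_iT_i$. Then:*

(i) $\sqrt n\,e_n(T)\le C\nu\sqrt{\log(2M)}$ *for all $n>0$;*

(ii) $\sqrt n\,e_n(T)\le C\nu(M/n)^{\beta-1/2}$ *for $n\ge3M\log(2M)$.*

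**Proof.** Part (i) follows from (1), (4), and (5) with $\delta=\nu$.

For (ii), put $m=n/(3M)$ and $\delta=3\nu m^{-\beta}$. Choose in each $T_i$ a $\delta$-net with at most $2^m$ points. Every element of $T$ is a convex combination of one point from each $T_i$. It therefore belongs to
$$\operatorname{conv}\{y_1,\dots,y_M\}+\operatorname{conv}\bigcup_i(2T_i\cap B_\delta)$$
for one of at most $2^{mM}$ choices of net points $y_i$.

The first summand lies in a ball of radius $\nu$ and dimension at most $M$. Since $m\ge\log(2M)$, it is covered by at most $2^{mM}$ balls of radius $3\nu2^{-m}\le C\delta/\sqrt M$. The second summand has Gaussian width at most $C\delta\sqrt m$ by (5). By (4), it too is covered by at most $2^{mM}$ balls of radius $C\delta/\sqrt M$. Hence $e_{3mM}(T)\le C\delta/\sqrt M$, which is (ii). $\square$

For the lower bound we replace the orthogonal elements of [6] by nearly orthogonal copies of the whole set $Q_rK$. The weight $(1-|x|^2)^{d/2}$ that appears in the proof, and the use of diagonal dominance, follow Siegel and Xu [14].

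**Lemma 4.5.** *For $d\ge2$ and every positive integer $r$, there are $u_1,\dots,u_M\in S^{d-1}$ with $cr^{d-1}\le M\le r^{d-1}$ such that, for all locally square-integrable $f_1,\dots,f_M$,*
$$\Big\|\sum_iR_{u_i}U_{2,0}f_i\Big\|^2\ge c\sum_i\|Q_rf_i\|^2.$$

**Proof.** Let $X$ consist of the first $d$ coordinates of a uniform random point of $S^{2d+1}$. Its density is proportional to $(1-|x|^2)^{d/2}$, and that of $u\cdot X$ is proportional to $(1-t^2)^{d-1/2}$. Let $q_0,q_1,\dots$ be the orthonormal polynomials for the latter density. The Funk–Hecke formula gives
$$\mathbb E\,q_k(u\cdot X)q_l(u'\cdot X)=\delta_{kl}\,q_k(u\cdot u')/q_k(1).$$
By the estimate for ultraspherical polynomials in [15, (7.33.6)],
$$|q_k(\pm\cos\alpha)/q_k(1)|\le C(k\alpha)^{-d}\qquad(1/k\le\alpha\le\pi/2).$$

For a constant $\Lambda\ge1$, choose $M$ directions, with $c_\Lambda r^{d-1}\le M\le r^{d-1}$, whose lines make mutual angles at least $\Lambda/r$. At most $C2^{l(d-1)}$ of these lines lie within angle $2^{l+1}\Lambda/r$ of a given one. Thus, for $k\ge r$ and $\Lambda$ large enough,
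$$\sum_{j\ne i}\left|\frac{q_k(u_i\cdot u_j)}{q_k(1)}\right|\le C\sum_{l\ge0}2^{l(d-1)}(2^l\Lambda)^{-d}\le\frac12.$$
So the Gram matrices in degrees $k\ge r$ have all eigenvalues at least $1/2$. Writing $U_{2,0}f_i=\sum_kc_{ik}q_k$, we get
$$\mathbb E\Big|\sum_if_i(2u_i\cdot X)\Big|^2\ge\frac12\sum_i\sum_{k\ge r}c_{ik}^2\ge c\sum_i\|Q_rf_i\|^2.$$
The last step holds because the one-variable density is bounded below on $[-1/2,1/2]$. The density of $X$ is bounded above, and the lemma follows. $\square$

**Proof of Theorem 3.5.** Rescaling $w$, we see that (7) amounts to two implications: $\rho_1\le w$ implies $\rho_d\le Cw$, and $\rho_d\le w$ implies $\rho_1\le Cw$.

*From one variable to $d$ variables.* Assume $\rho_1\le w$. Put $\zeta=\min\{\tau,1\}/(8d)$ and $\beta=1/2+\zeta$. For $j\ge0$, write $r=2^j$ and
$$T_j=\operatorname{conv}\bigcup_{u\in S^{d-1}}R_u\Delta_jK.$$
Then $F_d\subseteq\operatorname{cl}\sum_jT_j$, and $T_j$ lies in a space of polynomials of dimension at most $r^d$. Proposition 4.3 gives $[\Delta_jK]_\beta\le Cr^\zeta w(r)$; for $j=0$ use $[K]_\beta\le Cw(1)$.

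Take a geodesic $1/(2r)$-net $u_1,\dots,u_M$ in $S^{d-1}$ with $M\le Cr^{d-1}$. By Bernstein's inequality, $\max_{S^{d-1}}|q|\le2\max_i|q(u_i)|$ for polynomials $q$ of degree less than $r$. By duality, each $u$ has coefficients $c_i$ with $\sum|c_i|\le2$ and $q(u)=\sum c_iq(u_i)$ for all such $q$. Applying this to $u\mapsto(\Delta_jf)(u\cdot x)$ shows that
$$T_j\subseteq2\operatorname{conv}\bigcup_{i=1}^MR_{u_i}\Delta_jK.$$
Consequently,
$$e_n(T_j)\le Cw(r)n^{-1/2}(r^d/n)^{2\zeta}\qquad(0<n\le r^d).\tag{11}$$
For $n\ge3M\log(2M)$ this follows from Lemma 4.4(ii). For smaller $n$ we have $r^d/n\ge cr/\log(2r)$, so $r^\zeta\sqrt{\log(2M)}\le C(r^d/n)^{2\zeta}$ and Lemma 4.4(i) applies.

Let $t=2^N$ and $i=|j-N|$. For $j\le N$ put $n_j=r^d(1+2^{i/2})$. By (3) and (11),
$$e_{n_j}(T_j)\le C\,2^{-2^{i/2}}\,2^{i(d/2+\tau')}\,t^{-d/2}w(t).$$
For $j>N$ put $n_j=2^{-i\zeta}t^d$. Since $\zeta/2+2\zeta(d+\zeta)\le\tau/2$, (11) gives
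$$e_{n_j}(T_j)\le C\,2^{-i\tau/2}\,t^{-d/2}w(t).$$
Both bounds are summable in $j$, and $\sum n_j\le Ct^d$. So (2) gives $e_{Ct^d}(F_d)\le Ct^{-d/2}w(t)$. Also $F_d\subseteq B_{Cw(1)}$ by (1). Monotonicity of entropy numbers and admissibility of $w$ now imply $\rho_d\le Cw$.

*From $d$ variables to one variable.* Assume $\rho_d\le w$. Given $r$, take the directions from Lemma 4.5 and put $m=4r^d/M$, so that $4\le m\le C_0r$.

If $0<\delta<e_m(Q_rK)$, there is an integer $q>2^m$ and a set of $q$ elements of $K$ whose images under $Q_r$ are $\delta$-separated. Consider words $(f_1,\dots,f_M)$ over this alphabet. A Hamming ball of radius $M/2$ has at most $2^Mq^{M/2}$ words. Greedy selection therefore produces at least
$$q^{M/2}2^{-M}>2^{mM/4}=2^{r^d}$$
words, any two of which differ in at least $M/2$ places. The corresponding functions $M^{-1}\sum_iR_{u_i}U_{2,0}f_i$ belong to $\kappa F_d$. By Lemma 4.5 they are $c\delta/\sqrt M$-separated. Hence
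$$e_{C_0r}(Q_rK)\le Cr^{(d-1)/2}e_{r^d}(F_d)\le C\lambda(r).\tag{12}$$

It follows that $e_{C_02^j}(\Delta_jK)\le C\lambda(2^j)$ for $j\ge1$. The same holds for $j=0$ by (1) and (9). For $t=2^N$ we have $K\subseteq Q_tK+\sum_{j\le N}\Delta_jK$, and $\Delta_j$ has rank at most $2^j$. Put $i=N-j$ and $n_j=2^j(C_0+2^{i/2})$. Then $\sum n_j\le Ct$, and (2), (3), and (12) give
$$e_{Ct}(K)\le C\lambda(t)\Big(1+\sum_{i\ge0}2^{-2^{i/2}}2^{i(1/2+\tau')}\Big)\le C\lambda(t).$$
As before, $\rho_1\le Cw$. This proves (7).

*Exact orders.* Let $\{i,j\}=\{1,d\}$ and suppose that $\rho_i\asymp w$. By (7), $\rho_j\le Cw$. The functions
$$w_s(t)=w(t)\max\{t/s,s/t\}^{\tau/2},\qquad s\ge1,$$
are admissible with parameters independent of $s$. So (7) gives $\sup_t\rho_j(t)/w_s(t)\ge c\rho_i(s)/w(s)\ge c'$.

Thus for each $s$ there is $t$ with $\rho_j(t)\ge c'w_s(t)/2$. The bound $\rho_j\le Cw$ forces $s/\Lambda\le t\le\Lambda s$ for a constant $\Lambda\ge1$. Given $t_0\ge1$, take $s=\Lambda t_0$. Then $t_0\le t\le\Lambda^2t_0$, and so $\rho_j(t_0)\ge\Lambda^{-j}\rho_j(t)\ge cw(t_0)$. $\square$

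The remaining results use the quantity
$$E_r=\sup_{\phi\in\Psi}\|Q_r\phi\|.$$
From here on, constants may also depend on $\Psi$.

**Lemma 4.6.** *If $0<\varepsilon\le1$ and $N=\mathcal N(\Psi,\varepsilon)<\infty$, then*
$$E_r\le C(\varepsilon+N/r)\quad\text{for all }r,\qquad\mathcal N(G_d,C\varepsilon)\le CN^d\varepsilon^{-2(d-1)}.$$

**Proof.** Apply Lemma 4.2 to the span $W$ of a minimal $\varepsilon$-net in $\Psi$. All of $K$ lies within distance $\varepsilon$ of $W$. So (8) gives $\|A\phi\|\le C\varepsilon$ and $\|Q_rS\phi\|\le CN/r$ for $\phi\in\Psi$, which is the first estimate.

The second estimate is trivial for $d=1$. For $d\ge2$ take $r=\lceil N/\varepsilon\rceil$. Then $\Psi$ is covered by $N$ balls of radius $C\varepsilon$ centered at polynomials $q_i\in\Pi_r$ of bounded norms. Bernstein's inequality, applied to $u\mapsto\langle R_uq_i,h\rangle$ for unit vectors $h$, shows that $u\mapsto R_uq_i$ is $Cr$-Lipschitz. It remains to let $u$ range over an $\varepsilon/r$-net of the sphere, which needs at most $C(r/\varepsilon)^{d-1}$ points. $\square$

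**Proof of Theorem 3.8.** The first assertion follows from (9). Under the hypothesis of the second, Lemma 4.6 gives $e_m(G_d)\lesssim m^{-1/p}$. For a subset of a Hilbert space, this bound passes to the symmetric convex hull when $p>2$ [4, Proposition 5.5]. When $p=2$, it passes with an additional factor $\log(m+1)$ [5]. These are the stated estimates. $\square$

## 5. Application to neurocomputing

Let $\psi:\mathbb R\to\mathbb R$ be bounded and measurable, and let $\Psi$ be the set from Example 3.2. Then $G_d$ is the set of perceptrons
$$P_d(\psi)=\{x\mapsto\psi(a\cdot x+b)\mid a\in\mathbb R^d,\ b\in\mathbb R\},$$
and all the results of Section 3 apply to the unit ball $F_d$ in $P_d(\psi)$-variation. Define the *smoothness index*
$$s(\psi)=\sup\{s\ge0\mid E_r\lesssim r^{-s}\}.$$
It measures the mean-square approximability of $\psi$ by polynomials, uniformly over all intervals.

Precompactness of $P_d(\psi)$ was proved in [6, Proposition 5.1] for nondecreasing Lipschitz sigmoidals. Lemma 4.6 provides a characterization.

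**Proposition 5.1.** *The set $P_d(\psi)$ is precompact if and only if $E_r\to0$. If it has power-type covering numbers for one $d$, then it has them for all $d$, and $s(\psi)>0$.*

**Proof.** The set $P_d(\psi)$ is invariant under invertible affine substitutions. As in (9), $\mathcal N(\Psi,C\varepsilon)\le\mathcal N(P_d(\psi),\varepsilon)$. Also, $E_r\to0$ implies that the bounded set $\Psi$ is precompact. The remaining implications follow from Lemma 4.6. For $s(\psi)>0$, take there $\varepsilon=r^{-c}$ with $c>0$ small. $\square$

**Theorem 5.2.** *Let $\psi$ be bounded, measurable, and not almost everywhere constant. Then $s(\psi)\le1/2$ and*
$$p_d\ge\frac{2d}{d+2s(\psi)}.$$
*Equality holds whenever $P_d(\psi)$ has power-type covering numbers.*

**Proof.** Write $s=s(\psi)$. Orthonormal Legendre polynomials are uniformly bounded on $[-1/2,1/2]$, so $|\Delta_j\phi|\le C2^{j/2}\|\Delta_j\phi\|$ on that interval. If $s>1/2$, the series $\sum_j\Delta_j\phi$ converges there uniformly in both the variable and $\phi\in\Psi$. The functions $U_{a,b}\psi$ then have equicontinuous representatives on $[-1/2,1/2]$. Letting $a\to\infty$ shows that $\psi$ is almost everywhere constant. Hence $s\le1/2$.

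By Corollary 3.9, it suffices to prove the other assertions for $d=1$. If $p_1<2/(1+2s)$, then $\rho_1(t)\lesssim t^{-\tau}$ for some $\tau>s$. Proposition 4.3 and (1) give $E_r\lesssim r^{\beta-1/2-\tau}$ for $\beta$ arbitrarily close to $1/2$. This contradicts the definition of $s$.

Now assume power-type covering numbers, and let $r=\lceil n/\log^2n\rceil$. The set $Q_rK$ lies within distance $1/n$ of the symmetric convex hull of at most $n^C$ vectors with norms at most $E_r$. Apply (3) to $P_{\Pi_r}K$ and Lemma 4.4(i) to the symmetric segments generated by these vectors. We obtain
$$e_{2n}(K)\lesssim2^{-n/r}+n^{-1}+E_r\sqrt{\frac{\log n}{n}}\lesssim n^{-1/2-s'}$$
for every $0<s'<s$. So $p_1\le2/(1+2s)$. $\square$

In particular, no nonconstant bounded activation function has a covering exponent below $2d/(d+1)$, that of the Heaviside function $\vartheta$. We next treat the sigmoidals considered in [8] and [6, Section 5], which may have unbounded variation.

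**Theorem 5.3.** *Let $\eta>0$ and $s_\eta=\min\{1/2,\eta/(1+\eta)\}$. If $\sigma$ is Lipschitz continuous and $|\sigma(t)-\vartheta(t)|\le C|t|^{-\eta}$, then $P_d(\sigma)$ has power-type covering numbers and*
$$s_\eta\le s(\sigma)\le\frac12,\qquad\frac{2d}{d+1}\le p_d\le\frac{2d}{d+2s_\eta}.$$
*For every $\eta$, some such $\sigma$ has $s(\sigma)=s_\eta$ and so attains the upper bound on $p_d$ for all $d$.*

**Proof.** The power-type bound is due to Makovoz [8]. Indeed, $U_{a,b}\sigma$ is $\varepsilon$-close to $U_{a,b}\vartheta$ once $|a|+|b|$ exceeds a suitable power of $1/\varepsilon$, and it is a Lipschitz function of $(a,b)$. By Theorem 5.2, it remains to prove $s(\sigma)\ge s_\eta$ and to show that equality can occur. We may assume $\eta\le1$.

Put $q=1+1/\eta\ge2$. Then
$$\int_{\mathbb R}|\sigma(t+h)-\sigma(t)|^q\,dt\le C|h|\qquad(h\in\mathbb R).\tag{13}$$
For $|h|\le1$ this holds because the difference is at most $C\min\{|h|,|t|^{-\eta}\}$. For $|h|>1$ it holds because $\sigma-\vartheta\in\mathscr L_q(\mathbb R)$.

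By a change of variables, every $\phi\in\Psi$ satisfies (13) with the same constant. Hölder's inequality gives $\|\phi(\cdot+h)-\phi\|\le C|h|^{1/q}$. So the average $\bar\phi=r\int_0^{1/r}\phi(\cdot+h)\,dh$ satisfies
$$\|\phi-\bar\phi\|+\|\bar\phi'\|/r\le Cr^{-1/q}.$$
By (6), $E_r\lesssim r^{-1/q}=r^{-s_\eta}$.

For equality, take the Lipschitz function
$$\sigma(t)=\min\{1,\max\{0,t\}\}+(1+|t|)^{-\eta}\sin\big(|t|^{1+\eta}\big).$$
Choose $R\ge1$ with $R\asymp r^{1/(1+\eta)}$ so that $[R,3R]$ contains $2r$ nonoverlapping full oscillations of the sine. For $f\in\Pi_r$, the polynomial $f-1$ does not change sign on at least $r$ of them. Each of these contains a half-wave on which $|\sigma-f|\ge|\sigma-1|$, contributing at least $cR^{-3\eta}$ to $\int|\sigma-f|^2$. Rescaling $[R,3R]$ to $I$ gives $E_r^2\ge crR^{-1-3\eta}\asymp r^{-2s_\eta}$. $\square$

## 6. Application to nonlinear approximation

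Consider the worst-case error of approximation by convex combinations of $n$ signed perceptrons,
$$\delta_n=\sup_{f\in F_d}\operatorname{dist}\big(f,\operatorname{conv}_n(P_d(\psi)\cup-P_d(\psi))\big).$$
For sets with power-type covering numbers, [6, Theorem 6.1] bounds from above the exponents $\alpha$ for which $\delta_n\lesssim n^{-\alpha}$. For perceptrons we can identify their supremum.

**Theorem 6.1.** *Let $\psi$ be bounded, measurable, and not almost everywhere constant, and let $P_d(\psi)$ have power-type covering numbers. Then*
$$\sup\{\alpha\mid\delta_n\lesssim n^{-\alpha}\}=\frac12+\frac{s(\psi)}d.$$

The proof uses randomized rounding that preserves linear constraints. The technique is known (see, e.g., [1]); we prove the version needed.

**Lemma 6.2.** *Let a subset $G$ of a Hilbert space lie within distance $D$ of a $k$-dimensional subspace $Y$. Then, for every positive integer $n$, each $f\in\operatorname{conv}G$ lies within distance $D\sqrt{2/n}$ of $\operatorname{conv}_{n+2k+2}G$.*

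**Proof.** Write $f=\sum x_ig_i$, where $x$ is a finite probability vector. Call a coordinate *free* if it is not a multiple of $1/n$.

Suppose that $m>2k+2$ coordinates are free. The vectors $y$ supported on them with $\sum y_i=0$ and $\sum y_iP_Yg_i=0$ form a space of dimension at least $m/2$. The quadratic form $\|\sum y_iP_{Y^\perp}g_i\|^2$ on $\mathbb R^m$ has trace at most $mD^2$. So that space contains a unit vector $y$ with $\|\sum y_ig_i\|^2\le2D^2$. Move along $y$ or $-y$ until a free coordinate first reaches a multiple of $1/n$. Choose between the two moves at random so that the increment has mean zero.

Repeat this while more than $2k+2$ coordinates are free. The final probability vector $X$ has at most $n+2k+2$ nonzero coordinates. Each $X_i$ has mean $x_i$ and stays in a fixed interval of length $1/n$ in $[0,\infty)$, so $\operatorname{Var}X_i\le x_i/n$. Orthogonality of martingale increments gives
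$$\mathbb E\Big\|\sum(X_i-x_i)g_i\Big\|^2\le2D^2\sum\operatorname{Var}X_i\le2D^2/n.\qquad\square$$

**Proof of Theorem 6.1.** Every signed perceptron lies within distance $CE_r$ of the $d$-variable polynomials of degree less than $r$. These form a space of dimension at most $r^d$. Lemma 6.2 with $n=r^d$ gives
$$\delta_{5r^d}\le Cr^{-d/2}E_r.$$
So every $\alpha<1/2+s(\psi)/d$ is achieved.

Conversely, suppose that $\delta_n\lesssim n^{-\alpha}$ with $\alpha>0$. Following [6,8], take $n\asymp\varepsilon^{-1/\alpha}$, and discretize the $n$ perceptrons with accuracy $c\varepsilon$ and their coefficients with accuracy $c\varepsilon/n$. The power-type assumption gives $\log\mathcal N(F_d,\varepsilon)\lesssim\varepsilon^{-1/\alpha}\log(1/\varepsilon)$. By Theorem 5.2, $\alpha\le1/p_d=1/2+s(\psi)/d$. $\square$

By Theorem 5.3, all Lipschitz sigmoidals with tails $O(|t|^{-\eta})$ have the critical exponent $1/2+1/(2d)$ when $\eta\ge1$. When $\eta<1$, the worst critical exponent in this class is $1/2+\eta/((1+\eta)d)$.

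## 7. Discussion

The proportionality of the decay parameter $\gamma$ to the number of variables, previously seen in particular families, is a consequence of stability under affine substitutions alone. Tight estimates of the form in Corollary 3.6 therefore need to be proved only on an interval. In particular, it suffices to verify the hypotheses of [6, Theorem 3.12] with $\beta=\gamma$ in one variable.

Stability cannot simply be omitted. For $\Psi=\{\vartheta\}$, the set $F_1$ is two-dimensional, so $p_1=0$. On the unit ball with $d\ge2$, Lemma 4.5 and the estimate $\|Q_r\vartheta\|\asymp r^{-1/2}$ give $p_d>0$.

Some questions remain open. When $\log\mathcal N(F_1,\varepsilon)\asymp\varepsilon^{-2}$, the exponent is determined in all dimensions, but our upper and lower bounds differ by the factor $\log^2(1/\varepsilon)$. The formulas in terms of $s(\psi)$ concern exponents only, unlike Theorem 3.5. Finally, we have not estimated the dependence of the constants on $d$.
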